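# A Short Convergence Proof for the Penalty-Barrier Direct Transcription Method, with a Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a paper from July 2018, Neuenhofen bounded the optimality gap and the feasibility residual of a penalty-barrier finite element method for optimal control. We give a convergence proof that consists of one shift of the variables and one chain of inequalities. We assume Lipschitz data, bounded constraint functions, a cost bounded below, existence of the minimizers, and an $L^1$-bound on the sign-constrained part of the numerical solution.

Our estimate saves a factor $1/h$, but it measures the approximation error over finite elements that obey the sign constraints. It implies the 2018 theorem as printed. However, the printed hypotheses can hold only in the absence of sign constraints, and once they are relaxed, a counterexample shows that the printed gap bound is false. For fixed degree, and under further boundedness conditions that the 2018 proof also uses, we prove that bound with one additional term, and the printed residual bound unchanged.

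## Contents

1. Introduction
2. Reformulation
3. Finite Element Method
4. Conclusions

# 1 Introduction

## 1.1 Problem Statement

We work in the setting of [1]. On a bounded interval $\Omega=(t_0,t_E)$, the unknown $x=(y,z)$ lies in the Hilbert space

$$\mathcal X:=(H^1(\Omega))^{n_y}\times(L^2(\Omega))^{n_z}.$$

We write $\mathcal X_+$ for the set of $x\in\mathcal X$ whose components $z_{[j]}$ are all non-negative almost everywhere. Given points $t^{(1)},\dots,t^{(M)}\in\overline\Omega$, the *optimal control problem* reads

$$\left\{\begin{aligned}\min_{x\in\mathcal X_+}\quad &F(x):=\int_\Omega f(\dot y(t),y(t),z(t),t)\,dt\\ \text{subject to}\quad &b(y(t^{(1)}),\dots,y(t^{(M)}))=0,\\ &c(\dot y(t),y(t),z(t),t)=0\quad\text{a.e. in }\Omega.\end{aligned}\right\}\tag{OCP}$$

## 1.2 Assumptions

1. **Feasibility:** (OCP) has a global minimizer $x^*$, of finite cost.
2. **Boundedness:** $f$ is bounded below, and $c,b$ are bounded.
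3. **L-continuity:** $f,c$ are measurable in $t$, and $f,c,b$ are globally Lipschitz-continuous in all other arguments, uniformly in $t$.

**Remark.** In [1], $f$ is also bounded above. We drop this requirement because, for $n_z\ge1$, it leaves the method without a minimizer; see the proof of Corollary 3.2.

## 1.3 Numerical Goal

The violation of the equality constraints is measured by

$$r(x):=\int_\Omega\|c(\dot y(t),y(t),z(t),t)\|_2^2\,dt+\|b(y(t^{(1)}),\dots,y(t^{(M)}))\|_2^2 .$$

For a numerical solution $x_h^*\in\mathcal X_+$, the two quantities to be estimated are

$$g_{\rm opt}:=\max\{F(x_h^*)-F(x^*),0\},\qquad r_{\rm feas}:=r(x_h^*).$$

By our assumptions, $F$ has a lower bound $F_{\min}$ and is Lipschitz-continuous on $\mathcal X$. Since $H^1(\Omega)\hookrightarrow C^0(\overline\Omega)$, the functional $\sqrt r$ is the norm of a bounded Lipschitz map. Hence both $\sqrt r$ and $r$ are Lipschitz-continuous. Let $L_F,L_r\ge1$ be Lipschitz constants of $F$ and $r$.

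Constants in $\mathcal O(\cdot)$ depend only on the data of (OCP) and on the bounds assumed in the respective statement. From Section 3.3 on, they may also depend on the polynomial degree.

## 1.4 Outline

The method was introduced by Neuenhofen in [2], and its main convergence theorem is [1, Theorem 3.4]. The proof there passes through the minimizer of an intermediate penalty problem, a strict interiorness theorem, a pointwise truncation, an inverse inequality, and a local Lipschitz estimate for the barrier. The later treatments [3] and [4, Chapter 11] keep this architecture.

Our proof needs none of these five ingredients. We add a small constant to $z$. Unlike truncation, this maps finite elements to finite elements, and it lets us estimate the barrier from the one side that matters. The complete proof is Section 2 together with Theorem 3.1.

Comparing a barrier minimizer with a nearby interior point is classical [5], as is comparing a discrete minimizer with a best approximation (Céa's lemma). A comparison of the latter kind is used for a penalty method in [4, Part V].

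Our statement differs from that of [1] in one essential respect: the approximating finite elements must satisfy $z\ge0$. The proof in [1] needs this property too, but derives it by an invalid step. Section 3.3 shows what remains true without it. Section 3.4 shows that, under our assumptions, the original gap bound does not hold.

# 2 Reformulation

Throughout, $\omega,\tau\in(0,0.5]$ are the penalty and the barrier parameter. We abbreviate

$$\beta:=\tau\cdot|\log(\tau)+\log(\omega)|\ \ge\ \tau .$$

## 2.1 Penalty Form

The penalty functional and its Lipschitz constant are

$$F_\omega:=F+\frac{r}{2\omega},\qquad L_\omega:=L_F+\frac{L_r}{2\omega}.$$

Thus $1/(2\omega)\le L_\omega=\mathcal O(1/\omega)$ and $F_\omega(x^*)=F(x^*)$. From $r\ge0$ and $F\ge F_{\min}$ we read off, as in [1], the implication

$$F_\omega(x)\le F(x^*)+\varepsilon\quad\Longrightarrow\quad\begin{cases}F(x)-F(x^*)\le\varepsilon,\\ r(x)\le2\omega\cdot(F(x^*)-F_{\min}+\varepsilon).\end{cases}\tag{1}$$

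## 2.2 Penalty-Barrier Form

Let

$$\Gamma(x):=-\sum_{j=1}^{n_z}\int_\Omega\log z_{[j]}(t)\,dt,\qquad F_{\omega,\tau}:=F_\omega+\tau\cdot\Gamma,$$

with $\Gamma(x):=+\infty$ unless $z>0$ almost everywhere. As in [1], we suppose that the *penalty-barrier problem*

$$\min_{x\in\mathcal X}F_{\omega,\tau}(x)\tag{PBP}$$

has a global minimizer $x^*_{\omega,\tau}$. Because $\log a\le a$, we have $\Gamma>-\infty$ and

$$F_\omega(x)\le F_{\omega,\tau}(x)+\tau\cdot\|z\|_{L^1(\Omega)}.\tag{2}$$

Our only tool is the *shift*

$$Sx:=(y,\ z+\tau\omega),$$

where the constant $\tau\omega$ is added to every component of $z$.

**Lemma 2.1** (Shift). *For all $x\in\mathcal X_+$ and $\tilde x\in\mathcal X$:*

$$F_{\omega,\tau}(Sx)\le F_\omega(x)+\mathcal O(\beta),\tag{3}$$

$$F_{\omega,\tau}(Sx)\le F_{\omega,\tau}(\tilde x)+\mathcal O\big(\tau+L_\omega\cdot\|x-\tilde x\|_{\mathcal X}\big).\tag{4}$$

Proof: Put $K:=n_z\cdot|\Omega|$. The shift changes $F_\omega$ by at most $L_\omega\sqrt K\,\tau\omega=\mathcal O(\tau)$. Since $z+\tau\omega\ge\tau\omega$, we also have $\tau\,\Gamma(Sx)\le K\beta$. This gives (3).

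For (4) we may assume $\Gamma(\tilde x)<\infty$. From $\log a\le a-1$ we get, almost everywhere,

$$\tau\cdot\log\frac{\tilde z_{[j]}}{z_{[j]}+\tau\omega}\le\tau\cdot\frac{\tilde z_{[j]}-z_{[j]}-\tau\omega}{z_{[j]}+\tau\omega}\le\frac{|\tilde z_{[j]}-z_{[j]}|}{\omega}.$$

Integrating and summing over $j$ yields $\tau\,\Gamma(Sx)\le\tau\,\Gamma(\tilde x)+2L_\omega\sqrt K\,\|x-\tilde x\|_{\mathcal X}$. Now add $F_\omega(Sx)\le F_\omega(\tilde x)+L_\omega\|x-\tilde x\|_{\mathcal X}+\mathcal O(\tau)$. $\square$

# 3 Finite Element Method

## 3.1 Spaces

Let $\mathcal T_h$ be a partition of $\Omega$ into finitely many intervals $T$ of length at most $h$. We do not need quasi-uniformity. The space $\mathcal X_{h,p}$ consists of all $x\in\mathcal X$ whose components are polynomials of degree at most $p$ on each $T$. Thus $y$ is continuous, while $z$ may jump.

The numerical solution $x_h^*$ is a global minimizer, supposed to exist, of the *discrete penalty-barrier problem*

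$$\min_{x\in\mathcal X_{h,p}}F_{\omega,\tau}(x)\quad\text{subject to}\quad z\ge\frac{\tau}{2L_\omega}\ \text{ a.e. in }\Omega.\tag{PBP$_h$}$$

Since $\tau\omega\ge\tau/(2L_\omega)$, the shift of every element of $\mathcal X_{h,p}\cap\mathcal X_+$ is feasible for (PBP$_h$).

We distinguish two approximation errors:

$$E:=\min_{x_h\in\mathcal X_{h,p}}\|x^*_{\omega,\tau}-x_h\|_{\mathcal X},\qquad E_+:=\min_{x_h\in\mathcal X_{h,p}\cap\mathcal X_+}\|x^*_{\omega,\tau}-x_h\|_{\mathcal X}.$$

Both minima are attained, because the sets are non-empty, closed and convex.

## 3.2 Convergence

The following theorem is the main result.

**Theorem 3.1** (Convergence for OCP). *Let Assumptions 1–3 hold, let $x^*_{\omega,\tau}$ and $x_h^*$ exist, and let $\|z_h^*\|_{L^1(\Omega)}=\mathcal O(1)$. Then, with $\varepsilon:=\beta+L_\omega\cdot E_+$,*

$$g_{\rm opt}=\mathcal O(\varepsilon),\qquad r_{\rm feas}=\mathcal O(\omega+\omega\cdot\varepsilon).$$

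Proof: Let $x_h\in\mathcal X_{h,p}\cap\mathcal X_+$ attain $E_+$. Then

$$\begin{aligned}F_\omega(x_h^*)&\le F_{\omega,\tau}(x_h^*)+\mathcal O(\tau)&&\text{by (2)}\\ &\le F_{\omega,\tau}(Sx_h)+\mathcal O(\tau)&&\text{by minimality of }x_h^*\\ &\le F_{\omega,\tau}(x^*_{\omega,\tau})+\mathcal O(\varepsilon)&&\text{by (4)}\\ &\le F_{\omega,\tau}(Sx^*)+\mathcal O(\varepsilon)&&\text{by minimality of }x^*_{\omega,\tau}\\ &\le F(x^*)+\mathcal O(\varepsilon)&&\text{by (3).}\end{aligned}$$

Both claims follow from (1). $\square$

For comparison, consider meshes with $|T_1|/|T_2|\ge\sigma>0$ for all $T_1,T_2\in\mathcal T_h$, and put

$$L_{\omega,\tau,h}:=L_\omega\cdot\Big(1+2n_z\cdot\frac{p+1}{\sigma h}\Big).$$

Then [1, Theorem 3.4] states that $\|z_h^*\|_{L^\infty(\Omega)}=\mathcal O(1)$ implies

$$g_{\rm opt}=\mathcal O(\beta+L_{\omega,\tau,h}\cdot E),\tag{5}$$

$$r_{\rm feas}=\mathcal O(\omega+\omega\cdot L_{\omega,\tau,h}\cdot E).\tag{6}$$

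Through its auxiliary results, the proof in [1] also uses $p\le10^3$, uniform $L^\infty$-bounds on the $z$-components of the penalty and penalty-barrier minimizers, and

$$E\le\frac{\tau}{2L_\omega}\cdot\frac{\sigma h}{p+1}.\tag{7}$$

Its last step tacitly uses $\beta=\mathcal O(1)$, which holds for instance when $\tau\le\omega$.

**Corollary 3.2** (Original Statement). *Under the hypotheses of Theorem 3.1, the bounds (5) and (6) hold, even with $L_\omega$ in place of $L_{\omega,\tau,h}$, in each of the following cases:*

*(i) $E_+=\mathcal O(E)$ and $\beta=\mathcal O(1)$;*

*(ii) $f$ is bounded, as assumed in [1].*

Proof: Case (i) is immediate. In case (ii), $F_\omega$ is bounded. If $n_z\ge1$, then constant functions $z\to\infty$ drive $F_{\omega,\tau}$ to $-\infty$, contradicting the existence of $x_h^*$. So $n_z=0$. Then $E_+=E$, and $\tau$ does not enter the problems, so we may let $\tau\to0$ in Theorem 3.1. $\square$

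**Remark: The Two Cases** Case (ii) is the printed theorem, but it has no content when there are sign constraints. The substantial case is (i). It covers the situation on which the argument of [1] relies: the proof of [1, Theorem 3.3] asserts that under (7) the best approximation is feasible for (PBP$_h$), which gives $E_+=E$. That assertion comes from applying an inverse inequality to $x_h-x^*_{\omega,\tau}$. This difference need not be a piecewise polynomial, and Section 3.4 shows that the step cannot be repaired.

**Remark: On Boundedness** The proof of Theorem 3.1 tests minimality only against $Sx^*$ and $Sx_h$. It therefore remains valid if (PBP) and (PBP$_h$) are restricted, for example by upper bounds on $z$, to sets that contain these respective points. In this form it also applies to bounded $f$ with $n_z\ge1$.

## 3.3 Positivity

The convergence proof is complete. We now ask what can be said in terms of $E$ alone.

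In the maximum norm, adding a constant restores the sign of an approximation and at most doubles its error; see [6, Section 4] for results of this kind. In integral norms, positivity is known to cost accuracy [7]. The following lemma quantifies the loss by a Gagliardo–Nirenberg type argument.

**Lemma 3.3** (Positive Approximation). *With a constant $C_p$ that depends only on $p$,*

$$E_+\le E+C_p\cdot E^{2/3}\cdot\|z^*_{\omega,\tau}\|_{L^2(\Omega)}^{1/3}.$$

Proof: Let $(y_h,z_h)$ attain $E$. Fix $T$ and $j$, and let $w\ge0$ and $q$ be the $j$-th components of $z^*_{\omega,\tau}$ and $z_h$ on $T$. Since $z_h$ may jump, $q$ is the $L^2(T)$-projection of $w$ onto the polynomials of degree at most $p$. Hence $\int_Tq\ge0$ and $\|q\|_{L^2(T)}\le\|w\|_{L^2(T)}$. Scaling to the unit interval, where all norms on these polynomials are equivalent, gives a constant $\kappa_p$ with

$$\|\dot q\|_{L^\infty(T)}\le\kappa_p\cdot|T|^{-3/2}\cdot\|w\|_{L^2(T)}.$$

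The function $u:=\max\{-q,0\}$ vanishes somewhere in $T$ and satisfies $u\le|w-q|$. Integrating the derivative of $u^3$, we find that $a:=\sup_Tu$ obeys

$$a^3\le3\int_Tu^2\,|\dot q|\,dt\le3\kappa_p\cdot|T|^{-3/2}\cdot\|w-q\|_{L^2(T)}^2\cdot\|w\|_{L^2(T)}.$$

Replace $q$ by $q+a\ge0$, for every $T$ and $j$. The result lies in $\mathcal X_{h,p}\cap\mathcal X_+$. With $C_p:=(3\kappa_p)^{1/3}$ and Hölder's inequality, the squared norm of the change is

$$\sum_{T,j}|T|\,a^2\le C_p^2\sum_{T,j}\|w-q\|_{L^2(T)}^{4/3}\|w\|_{L^2(T)}^{2/3}\le C_p^2\cdot E^{4/3}\cdot\|z^*_{\omega,\tau}\|_{L^2(\Omega)}^{2/3}.\qquad\square$$

**Theorem 3.4** (Bounds in Terms of $E$). *In addition to the hypotheses of Theorem 3.1, let $p$ be fixed, $\|z^*_{\omega,\tau}\|_{L^2(\Omega)}=\mathcal O(1)$ and $\beta=\mathcal O(1)$. Then*

$$g_{\rm opt}=\mathcal O\Big(\beta+L_\omega\cdot E+\frac{E^{2/3}}{\sqrt\omega}\Big),\qquad r_{\rm feas}=\mathcal O(\omega+\omega\cdot L_\omega\cdot E).$$

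Proof: If $E>1$, then $E_+=\mathcal O(E)$ by Lemma 3.3, and Theorem 3.1 applies. So let $E\le1$. Then $E_+=\mathcal O(E^{2/3})$, and hence $E_+^2=\mathcal O(E)$.

Let $x_h$ attain $E_+$. Using (2), minimality and (3) for each of the two minimizers, we get

$$F_\omega(x_h^*)\le F_\omega(x_h)+\mathcal O(\beta),\qquad F_\omega(x^*_{\omega,\tau})\le F(x^*)+\mathcal O(\beta).$$

By (1), the second inequality gives $r(x^*_{\omega,\tau})=\mathcal O(\omega)$. Since $F$ and $\sqrt r$ are Lipschitz-continuous,

$$F(x_h)\le F(x^*_{\omega,\tau})+\mathcal O(E_+),\qquad r(x_h)\le r(x^*_{\omega,\tau})+\mathcal O(\sqrt\omega\cdot E_++E_+^2).$$

Together these estimates yield

$$F_\omega(x_h^*)\le F(x^*)+\mathcal O\Big(\beta+\frac E\omega+\frac{E^{2/3}}{\sqrt\omega}\Big).$$

Now apply (1). For the residual, use $\sqrt\omega\cdot E^{2/3}\le\omega+E^{4/3}\le\omega+E$. $\square$

**Remark: What Is Recovered** Under the hypotheses of Theorem 3.4, the bound (6) always holds. Regarding (5), let $n_z\ge1$, so that $L_{\omega,\tau,h}\ge1/(\omega h)$. Distinguishing whether $E^{1/3}\ge h\sqrt\omega$ or not, we find

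$$\frac{E^{2/3}}{\sqrt\omega}\le L_{\omega,\tau,h}\cdot E+h^2\sqrt\omega.$$

Thus (5) holds with the additional term $h^2\sqrt\omega$. It holds unchanged whenever $h^2\sqrt\omega\le\beta$, in particular for fixed $\omega,\tau$ and small $h$.

**Remark: Order of Convergence** Under the same hypotheses, take $h\le1$, $\tau=h^\ell$, $\omega=h^{\ell/2}$ and $E=\mathcal O(h^{1+\ell})$, as in [1]. Condition (7) gives $E\le\tau\omega$, hence $E^{2/3}/\sqrt\omega\le\tau^{2/3}$. So under (7) the orders announced in [1],

$$g_{\rm opt}=\mathcal O(h^{\ell/2}),\qquad r_{\rm feas}=\mathcal O(h^{\ell/2}),$$

hold for every $\ell>0$. For $\ell\le8$ they hold even without (7), because $E^{2/3}/\sqrt\omega=\mathcal O(h^{2/3+5\ell/12})$.

## 3.4 Counterexample

Finally we show that (5) does need a correction. Let $\Omega=(-1,1)$, $n_y=n_z=p=1$, $b=0$, $c=0$, and

$$f(\dot y,y,z,t):=\big|z-\max\{t,0\}\big|.$$

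Assumptions 1–3 hold, with $z^*(t)=\max\{t,0\}$ and $F(x^*)=0$. Since $r=0$, the point $x^*$ also minimizes $F_\omega$. The component $y$ plays no role, and we set it to zero in all minimizers.

**Theorem 3.5** (Failure of the Uncorrected Gap Bound). *For this problem, let $\omega=h$, $\tau=h^{12}$ and $h\to0$. There are meshes with $\sigma=1/2$ on which $z^*_{\omega,\tau}$ and $z_h^*$ exist and are bounded by $8$, and (7) holds, but (5) fails.*

Proof: Let $0<\eta<h\le1/4$. Choose a mesh that contains $T_0:=(-\eta,h-\eta)$ and whose intervals all have length in $[h/2,h]$.

*Minimizers.* Minimizing the integrand $f-\tau\log z$ pointwise gives $z^*_{\omega,\tau}(t)=\max\{t,\tau\}$. Problem (PBP$_h$) splits into one problem per interval. The integrand is at least $z/2-1$, and it is at most $1$ for $z=1$. So a feasible affine function that is no worse than $z=1$ has mean at most $4$ on its interval, and hence maximum at most $8$. By compactness $z_h^*$ exists, and $z_h^*\le8$.

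*Approximation error.* Consider the finite element function that equals $\tau$ for $t<-\eta$ and $t$ for $t>-\eta$. It differs from $z^*_{\omega,\tau}$ only on $(-\eta,\tau)$, and there by at most $\eta+\tau$. Thus

$$E\le(\eta+\tau)^{3/2}.\tag{8}$$

*Optimality gap.* On $T_0$, write $t=-\eta+h\theta$ and $q(\theta):=z_h^*(t)-t$. This function is affine, and $z_h^*\ge0$ forces $q(0)\ge\eta$. Every affine $q$ satisfies

$$q(0)=\int_0^1(4-6\theta)\,q(\theta)\,d\theta\le4\int_0^1|q(\theta)|\,d\theta.$$

Therefore

$$g_{\rm opt}\ge\int_{T_0}|z_h^*(t)-t|\,dt-\int_{-\eta}^0|t|\,dt\ge\frac{h\eta}4-\frac{\eta^2}2.\tag{9}$$

Now choose $\eta=h^{10}$. By (8), $E=\mathcal O(h^{15})$. The right-hand side of (7) is $\Theta(h^{14})$, so (7) holds for small $h$. Since $L_{\omega,\tau,h}=\Theta(h^{-2})$, the bound (5) would give $g_{\rm opt}=\mathcal O(h^{12}|\log h|)$. But (9) gives $g_{\rm opt}\ge h^{11}/8$. $\square$

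**Remark: Variants** The failure is not caused by the growth of $f$. If we replace $f$ by $\min\{f,8\}$ and secure existence of minimizers by imposing $z\le8$, the minimizers stay the same.

Moreover, the exponent $2/3$ in Theorem 3.4 cannot be increased. Fix $h=\omega=1/4$, put $\tau=\eta^{5/4}$, and let $\eta\to0$. Then (8) and (9) give $E=\mathcal O(\eta^{3/2})$ and $g_{\rm opt}\ge\eta/32$, while $\beta=o(\eta)$.

# 4 Conclusions

Given existence of the minimizers and an $L^1$-bound on $z_h^*$, the error estimate follows from testing the two barrier problems with two shifted points. Its constants depend neither on the mesh nor on the polynomial degree.

The natural quantity in this estimate is the error $E_+$ of sign-preserving approximation. Under the hypotheses of Theorem 3.4, the unconstrained error $E$ can take its place in the residual bound. In the gap bound it can do so, in general, only at the price of an additional term.

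**Outlook** Like [1], we have considered global minimizers and exact integrals. Local minimizers and quadrature errors are not covered here.
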